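# A Short Proof of the Optimal Minimum Width for Approximating Continuously Differentiable Functions by Deep Narrow MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hwang (2025) showed that a geometric quantity $\Omega(n,m)$ governs the width at which deep, narrow multilayer perceptrons (MLPs) approximate all $C^1$ maps $\mathbb R^n\to\mathbb R^m$ in the $W^{1,\infty}$ norm. The same work proved that $\Omega(n,m)=\min(n+m,\max(2n+1,m))$ in three families of dimensions. We give a short proof of this theorem. Beyond textbook analysis, it uses only the Borsuk–Ulam theorem and the classical Hurwitz–Radon matrices. The upper bound follows from a polynomial identity and a differential inequality. For the lower bound, one explicit formula replaces both Phillips's submersion theorem and Miller's theorem on self-intersections. The proof also covers more dimensions, removes the extra neuron for $C^{1,1}$ activation functions, and gives the lower bounds in the uniform norm.

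## 1 Introduction

Depth cannot compensate for layers that are too narrow. For a given activation function and norm, the *minimum width* is the least width at which MLPs of unrestricted depth approximate every target. Its exact value is known only in special cases.

Hwang (2025) studied $C^1$ targets under the Sobolev norm $W^{1,\infty}$. The main theorem of that paper has two parts. The first identifies the minimum width, up to at most one neuron, with the least dimension $\Omega(n,m)$ in which projections of embeddings approximate all targets (Theorems 4.4 and 4.6 there). The second states that

$$\Omega(n,m)\le \min(n+m,\max(2n+1,m)),\tag{1}$$

with equality in three infinite families, which include $(n,m)=(8,8)$ and $(16,8)$ (Theorems 5.1 and 5.9 there).

We prove both parts without using any lemma of that paper. The two proofs compare as follows.

| Step | Hwang (2025) | This paper |
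|---|---|---|
| MLPs approximate embeddings | Theorems of Palais (1960), Li (1996) and Caponigro (2011); stability of flows; error analysis of a splitting scheme | Identity (8) and inequality (9) |
| A target that is hard to approximate | Phillips (1967) for $n+m$; Miller (1969) for $2n+1$ | Formula (5) for both |
| Nearby maps are also obstructed | An equivariant Ehresmann lemma, then Borsuk–Ulam | Taylor's formula, then Borsuk–Ulam |

The shorter proof also gives stronger statements.

- The minimum width equals $\Omega(n,m)$ for every non-affine, non-decreasing $C^{1,1}$ activation function. The original theorem left a gap of one. (Theorem 4.5)
- Equality in (1) holds for more pairs, including $(7,8)$ and every $(n,2)$. (Theorem 5.6)
- In all these cases the lower bound holds in the uniform norm, as Hwang suggested it might. (Corollary 5.8)

## 2 Related Works

In the uniform norm, Hanin & Sellke (2017) proved the upper bound $n+m$ for ReLU, and Kidger & Lyons (2020) treated general activation functions. Lower bounds were given by Johnson (2018) and Kim et al. (2024). We use Kidger and Lyons's approximation of the identity and Johnson's perturbation to injective layers. The reduction to embeddings is due to Hwang (2023). The use of a sphere of antipodal double points, and the role of the Hurwitz–Radon numbers, come from Hwang (2025). To our knowledge, that paper contains the only earlier proof of the whole theorem.

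The closest later work is Chu & Weinkove (2026). They prove the lower bound $n+\min(n,m)$ in the uniform norm for $n\in\{2,3,4,7,8\}$. They quote the existence of immersions $\mathbb{RP}^{n-1}\to\mathbb R^n$ and apply mod 2 intersection theory to an odd map on the product of a sphere and a ball, treating even and odd $n$ separately. Lemma 5.3 uses the same product. Our parametrization needs no case distinction, allows spheres of any dimension, and reduces directly to Borsuk–Ulam. Double point obstructions to approximation by embeddings are older; see Akhmetiev et al. (2002).

Formula (5) is an even version of Thurston's figure-eight corrugation (Levy, 1995), an instance of Gromov's convex integration. Theillière (2019) develops explicit formulas of this kind.

Affine-invariant families of vector fields have been used for approximation by Li et al. (2023) and Duan & Cai (2023). Generating all polynomial fields from simple ones is familiar from Andersén & Lempert (1992) and Cuchiero et al. (2020). Inequality (9) is the standard distance argument from the theory of flow-invariant sets (Nagumo, 1942; Brezis, 1970). We borrow these ideas and prove every statement about them that we need.

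## 3 Notation and Definition

Throughout, $n,m\ge1$. We write $|\cdot|$ for the Euclidean or operator norm and $e_i$ for the coordinate vectors. The map $p_{d,m}:\mathbb R^d\to\mathbb R^m$ keeps the first $m$ coordinates, and $q_{n,d}:\mathbb R^n\to\mathbb R^d$ appends zeros.

### 3.1 Sobolev Space

On a closed cube or ball $K$ we use the $W^{1,\infty}$ norm in the form

$$\|F\|_K=\sup_K|F|+\operatorname{Lip}_K(F)=\sup_K|F|+\operatorname*{ess\,sup}_K|DF|.$$

For $C^1$ maps this is the $C^1$ norm. Unless stated otherwise, limits and closures of maps on $\mathbb R^n$ refer to convergence in $\|\cdot\|_K$ for every $K$.

### 3.2 Activation Function

Activation functions are continuous, and in statements about the Sobolev norm they are locally Lipschitz. Put

$$\mathrm{ReLU}(z)=\max(z,0),\qquad \mathrm{LR}_\beta(z)=\mathrm{ReLU}(z)-\beta\,\mathrm{ReLU}(-z),\qquad \mathrm{LR}=\{\mathrm{LR}_\beta:\beta>0\}.$$

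A set of activation functions is *Leaky-ReLU-like* if it contains $C^1$ functions $\sigma_\beta$, $\beta>0$, with

$$\lim_{z\to\infty}\sigma_\beta'(z)=1,\qquad \lim_{z\to-\infty}\sigma_\beta'(z)=\beta,\qquad \lim_{\beta\to1}\ \sup_z|\sigma_\beta'(z)-1|=0.\tag{2}$$

Hwang (2025) prints the first two limits for $\sigma_\beta(z)/z$, but uses them for $\sigma'_\beta(z)$ in equations (98) and (99) there. We adopt the form that is used, and discuss the difference in Section 6.

**Definition 3.1.** A set $\Sigma$ of activation functions is *admissible* in each of the following cases.

- **(A1)** It contains a $C^1$ function $\sigma$ such that, at some point $z_0$, $\sigma''(z_0)$ exists and $\sigma'(z_0)\sigma''(z_0)\ne0$.
- **(A2)** It is $\mathrm{LR}$ or is Leaky-ReLU-like.
- **(A3)** It is $\{\mathrm{ReLU}\}$.

We set $\alpha(\Sigma)=0$ in cases (A1) and (A2), and $\alpha(\Sigma)=1$ in case (A3).

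Every non-affine $C^{1,1}$ function satisfies (A1). Indeed, $(\sigma')^2$ is then locally Lipschitz and non-constant, so $2\sigma'\sigma''$ cannot vanish almost everywhere.

### 3.3 Deep Narrow MLP

The set $\Delta^\Sigma_{n,m,d}$ consists of the maps

$$W_N\circ\sigma_N\circ W_{N-1}\circ\cdots\circ\sigma_1\circ W_0:\mathbb R^n\to\mathbb R^m,\qquad N\ge0.$$

Here the $W_i$ are affine, each $\sigma_i$ applies a member of $\Sigma$ to each coordinate, and all hidden dimensions are at most $d$.

### 3.4 Embeddings

A map on a cube is *smooth* if it is the restriction of a $C^\infty$ map. A $C^1$ map $G$ on a cube is an *embedding* if it is injective and has injective differential. Equivalently, $|G(x)-G(y)|\ge c|x-y|$ for some $c>0$. This condition is open in the $C^1$ norm, so every $C^1$ embedding is a limit of smooth embeddings.

## 4 Universal Approximation

### 4.1 Problem Formulation

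The quantity to be determined is

$$w_{\min}(n,m,\Sigma)=\min\bigl\{d: C^1(\mathbb R^n;\mathbb R^m)\subset\overline{\Delta^\Sigma_{n,m,d}}\bigr\}.$$

### 4.2 Embeddings and Continuously Differentiable Functions

**Theorem 4.1.** *Let $\Sigma$ be admissible, let $K\subset\mathbb R^n$ be a cube, and let $d\ge\max(n,2)$. Every smooth embedding $K\to\mathbb R^d$ is a limit in $\|\cdot\|_K$ of elements of $\Delta^\Sigma_{n,d,d+\alpha(\Sigma)}$.*

The proof is in Appendix B. We first show that networks can move the identity map in every direction, to first order. We then join a linear map to the given embedding by a path of embeddings. The distance from this path to the networks starts at zero and grows at most at a rate proportional to itself, so it remains zero.

**Definition 4.2.** For a cube $K\subset\mathbb R^n$, let $\Omega(n,m)$ be the least $d\ge m$ such that the maps $p_{d,m}\circ G$, with $G:K\to\mathbb R^d$ a smooth embedding, are dense in $C^1(K;\mathbb R^m)$.

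The choice of cube is irrelevant, and appending zeros shows that density persists for larger $d$. Hwang takes the closure before projecting. This gives the same number, because the last $d-m$ components of an embedding can be rescaled to be arbitrarily small.

**Theorem 4.3.** *If $\Sigma$ is admissible, then $w_{\min}(n,m,\Sigma)\le\Omega(n,m)+\alpha(\Sigma)$.*

*Proof.* Let $d=\Omega(n,m)$. Then $d\ge\max(n,m)$. Also $d\ge2$, since embeddings of an interval in $\mathbb R$ are monotone. On any cube, approximate the target by $p_{d,m}\circ G$ and apply Theorem 4.1 to $G$. ∎

**Proposition 4.4.** *Let $\Sigma$ consist of non-decreasing functions.*

1. *If $\Delta^\Sigma_{n,m,d}$ approximates every smooth map uniformly on cubes, then $d\ge\max(n,m)$, and so do the maps $p_{d,m}\circ G$ with $G:\mathbb R^n\to\mathbb R^d$ continuous and injective.*
2. *If the members of $\Sigma$ are $C^1$, then $w_{\min}(n,m,\Sigma)\ge\Omega(n,m)$.*

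The proof is in Appendix C. Together, the last two results give the first part of the main theorem.

**Theorem 4.5.** *Let $\Sigma$ consist of non-decreasing $C^1$ functions. If $\Sigma$ is Leaky-ReLU-like, or contains a non-affine $C^{1,1}$ function, or more generally satisfies (A1), then*

$$w_{\min}(n,m,\Sigma)=\Omega(n,m).$$

## 5 Calculation of $\Omega(n,m)$

### 5.1 Upper Bound of $\Omega(n,m)$

**Theorem 5.1.** *For all $n$ and $m$, $\ \Omega(n,m)\le\min(n+m,\max(2n+1,m))$.*

*Proof.* It suffices to approximate a smooth $f$. The graph $x\mapsto(f(x),x)$ gives the bound $n+m$.

For $d=\max(2n+1,m)$ we use Whitney's general position argument. Put $g=q_{m,d}\circ f$ and let $A$ be a $d\times n$ matrix. The map $g(x)+Ax$ is an embedding unless $A(x-y)=g(y)-g(x)$ for some $x\ne y$, or $Av=-Dg(x)v$ for some $x$ and some $v\ne0$. Each condition places $A$ in a smooth $2n$-parameter family of affine subspaces of codimension $d>2n$. The exceptional matrices therefore have measure zero, and $A$ can be chosen arbitrarily small. ∎

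### 5.2 Lower Bound of $\Omega(n,m)$

Fix $1\le s\le n$, and let $S$ be the unit sphere of $\mathbb R^s=\mathbb R^s\times\{0\}\subset\mathbb R^n$. We look for a smooth $f:\mathbb R^n\to\mathbb R^m$ that identifies the antipodal points of $S$ transversally:

$$f(u)=f(-u),\qquad \operatorname{im}Df(u)+\operatorname{im}Df(-u)=\mathbb R^m\qquad\text{for all }u\in S.\tag{3}$$

We first show that such a map gives a lower bound, and then construct it.

**Lemma 5.2** (Borsuk–Ulam theorem; Borsuk, 1933). *Every continuous odd map $S^k\to\mathbb R^k$ has a zero.*

**Lemma 5.3.** *Suppose that a smooth map $f$ satisfies (3). Then there is $\varepsilon>0$ such that no continuous $G:[-2,2]^n\to\mathbb R^{m+s-1}$ with $\sup|p_{m+s-1,m}\circ G-f|<\varepsilon$ is injective. In particular, $\Omega(n,m)\ge m+s$.*

*Proof.* For $u\in S$ and $c\in\mathbb R^m$, put $x(u,c)=u+Df(u)^{\mathsf T}c$. Since $f(u)=f(-u)$, Taylor's formula gives, uniformly in $u$,

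$$c\cdot\bigl(f(x(u,c))-f(x(-u,-c))\bigr)=|Df(u)^{\mathsf T}c|^2+|Df(-u)^{\mathsf T}c|^2+O(|c|^3).\tag{4}$$

By (3), the quadratic form on the right is positive definite. As $S$ is compact, we can fix $\delta>0$ such that (4) is positive for $|c|=\delta$, and $|x(u,c)-u|<1$ for $|c|\le\delta$. For $|c|\le\delta$, the points $x(u,c)$ and $x(-u,-c)$ are then distinct and lie in $[-2,2]^n$.

Suppose that $G$ is injective. Then

$$\Psi(u,c)=G(x(u,c))-G(x(-u,-c))$$

is odd in $(u,c)$ and has no zero for $|c|\le\delta$. If $\varepsilon$ is small enough, depending only on $f$ and $\delta$, then (4) also gives $(c,0)\cdot\Psi(u,c)>0$ for $|c|=\delta$.

On the product of balls $\{(tu,c):u\in S,\ 0\le t\le1,\ |c|\le\delta\}$, consider the continuous odd map

$$(tu,c)\longmapsto t\,\Psi(u,c)+(1-t)(c,0)\in\mathbb R^{m+s-1}.$$

It is nonzero where $t=1$. It is also nonzero where $|c|=\delta$, because its inner product with $(c,0)$ is positive there. Hence it has no zero on the boundary of the product. Radial projection is an odd homeomorphism from this boundary to $S^{m+s-1}$, so this contradicts Lemma 5.2. ∎

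A bilinear map $B$ is *nonsingular* if $B(u,c)\neq0$ whenever $u\ne0$ and $c\ne0$.

**Lemma 5.4.** *Suppose that there is a nonsingular bilinear map $B:\mathbb R^s\times\mathbb R^r\to\mathbb R^{n+1}$. Then some smooth $f$ satisfies (3) with $m=n+r-s$.*

*Proof.* Write the components of $B$ as $a_i(u)\cdot c$ for $0\le i\le n$, where $a_i:\mathbb R^s\to\mathbb R^r$ is linear. Nonsingularity says that $a_0(u),\dots,a_n(u)$ span $\mathbb R^r$ for each $u\in S$. Let $P=I-uu^{\mathsf T}$ be the projection of $\mathbb R^s$ onto $T_uS$.

For $j=0,\dots,s$ we construct smooth even maps $F_j,\nu_j:\mathbb R^s\to\mathbb R^r$ such that the block matrix

$$M_j(u)=\Bigl[\ \Bigl(DF_j+\sum_{j<i\le s}a_ie_i^{\mathsf T}\Bigr)P\ \Bigm|\ \nu_j\ \Bigm|\ a_0,\ a_{s+1},\dots,a_n\ \Bigr]$$

has rank $r$ at every $u\in S$. Each step absorbs one term of the sum into the derivative.

To start, let $L=\sum_{i=1}^sa_ie_i^{\mathsf T}$, and take $F_0=0$ and $\nu_0=Lu$. Since $L=LP+\nu_0u^{\mathsf T}$, the column space of $M_0$ contains every $a_i$. Thus $M_0$ has rank $r$.

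Given $F_{j-1}$ and $\nu_{j-1}$, take a small $\eta>0$, put $\vartheta=u_j/\eta^2$, and define

$$F_j=F_{j-1}+\tfrac12\eta^2\sin(2\vartheta)\,a_j-\eta\cos(\vartheta)\,\nu_{j-1},\qquad \nu_j=\nu_{j-1}-2\eta\sin(\vartheta)\,a_j.\tag{5}$$

Both maps are even, because $\vartheta$ and $a_j$ are odd. Using $\cos2\vartheta=1-2\sin^2\vartheta$, we find, uniformly on $S$,

$$\begin{aligned}DF_j&=DF_{j-1}+\bigl(\cos(2\vartheta)\,a_j+\eta^{-1}\sin(\vartheta)\,\nu_{j-1}\bigr)e_j^{\mathsf T}+O(\eta)\\&=DF_{j-1}+a_je_j^{\mathsf T}+\eta^{-1}\sin(\vartheta)\,\nu_je_j^{\mathsf T}+O(\eta).\end{aligned}$$

In $M_j$, the term containing $\eta^{-1}$ can be removed by subtracting multiples of the column $\nu_j$. What remains is $M_{j-1}+O(\eta)$. Since $S$ is compact, $M_j$ has rank $r$ for small $\eta$. This completes the induction.

Now write points near $S$ as $(tu,y)$, with $u\in S$, $t>0$ and $y=(y_{s+1},\dots,y_n)$. Define

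$$f(tu,y)=\Bigl(F_s(u)+(t-1)\bigl(\nu_s(u)+a_0(u)\bigr)+\sum_{i>s}y_i\,a_i(u),\ \ y\Bigr)\in\mathbb R^r\times\mathbb R^{n-s},\tag{6}$$

and extend $f$ to $\mathbb R^n$ with a cutoff function. On $S$ it equals $(F_s,0)$, which is even.

At the two points $\pm u$, the derivatives of $f$ along $S$ span $\operatorname{im}(DF_s(u)P)\times\{0\}$. The derivatives in $t$ are $(\nu_s(u)\pm a_0(u),0)$, and those in $y_i$ are $(\pm a_i(u),e_{i-s})$. By taking sums and differences we obtain every column of $M_s(u)$ in the first factor, and a basis of the second factor. This proves (3). ∎

Write $N\ge1$ as $2^{4a+b}$ times an odd number, with $0\le b\le3$. The *Hurwitz–Radon number* of $N$ is $\rho(N)=8a+2^b$.

**Lemma 5.5** (Radon, 1922; Hurwitz, 1923). *There is a nonsingular bilinear map $\mathbb R^{\rho(N)}\times\mathbb R^N\to\mathbb R^N$.*

This is an explicit construction in linear algebra. For $N=2,4,8$ it is the multiplication of complex numbers, quaternions and octonions. We do not need the maximality of $\rho(N)$.

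We can now prove the second part of the main theorem.

**Theorem 5.6.** *Equality holds in (1) in the following cases.*

1. *If $m\le\max(\rho(n),\rho(n+1))$, then $\Omega(n,m)=n+m$.*
2. *If $n<m\le2n$ and $2n+1-m\le\rho(n+1)$, then $\Omega(n,m)=2n+1$.*
3. *If $m\ge2n+1$, then $\Omega(n,m)=m$.*

*Proof.* The upper bounds follow from Theorem 5.1. In case 3, the lower bound is part of Definition 4.2.

In case 1 take $(s,r)=(n,m)$, and in case 2 take $(s,r)=(2n+1-m,\,n+1)$. In both cases $1\le s\le n$ and $m=n+r-s$. Apply Lemma 5.5 with $N=n$ or $N=n+1$. After restricting or exchanging the arguments, and including $\mathbb R^n$ in $\mathbb R^{n+1}$ if necessary, we have a nonsingular bilinear map $\mathbb R^s\times\mathbb R^r\to\mathbb R^{n+1}$. Lemmas 5.4 and 5.3 give $\Omega(n,m)\ge m+s$, which is the stated value. ∎

**Remark 5.7.** Theorem 5.6 contains Theorem 5.9 of Hwang (2025). The first hypothesis there is that $2^{4a+b}\mid n$ and $m\le8a+2^b$, which implies $m\le\rho(n)$. The second is that $(3n+3)/2<m\le2n$ and $c_k\mid n+1$, where $k=2n+1-m$. The modulus $c_k$ tabulated there is the least power of two with $\rho(c_k)>k$, so $k<\rho(n+1)$ and case 2 applies. The third case is unchanged.

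**Corollary 5.8.** *Let $(n,m)$ be as in Theorem 5.6, and let $\Sigma$ consist of non-decreasing functions. No width below $\Omega(n,m)$ suffices for universal approximation, even in the uniform norm. If $\Sigma$ also satisfies (A1) or (A2), the minimum width is $\min(n+m,\max(2n+1,m))$ in both the uniform and the $W^{1,\infty}$ norm.*

*Proof.* Apply Proposition 4.4(1). It settles case 3 at once. In cases 1 and 2, a smaller width would contradict Lemma 5.3 for the map $f$ constructed above. The upper bound is Theorem 4.3, and it passes to continuous targets in the uniform norm by density of $C^1$ maps. ∎

This applies, for example, to Leaky-ReLU, tanh, the sigmoid and softplus.

## 6 Limitation

We do not determine $\Omega(n,m)$ outside the cases of Theorem 5.6, and we give no bound on depth. We also do not reprove the side result $\Omega(k,2k-1)=2k$ for even $k$ (Hwang, 2025, Lemma 5.3), on which the main theorem does not depend.

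The printed definition of Leaky-ReLU-like sets agrees with (2) whenever the derivatives $\sigma_\beta'$ have limits at $\pm\infty$. A set that satisfies only the printed definition is still covered, with $\alpha=0$, if one of its members satisfies (A1). This leaves the sets for which both (2) and (A1) fail, and the original proof does not cover them either. For these sets our lower bounds are unchanged, and Remark B.2 gives the upper bound $\Omega(n,m)+1$. We do not know whether they need the extra neuron.

## 7 Conclusion

Both parts of Hwang's theorem have elementary proofs. The upper bound needs only the quadratic term of one nonlinear function at one point, and the lower bound needs only a nonsingular bilinear map. Every such map $\mathbb R^s\times\mathbb R^r\to\mathbb R^{n+1}$ with $s\le n$ gives $\Omega(n,n+r-s)\ge n+r$. It would be interesting to know how sharp this bound is in the remaining dimensions.

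## References

Akhmetiev, P. M., Repovš, D., and Skopenkov, A. B. Obstructions to approximating maps of $n$-manifolds into $\mathbb R^{2n}$ by embeddings. *Topology and its Applications*, 123:3–14, 2002.

Andersén, E. and Lempert, L. On the group of holomorphic automorphisms of $\mathbb C^n$. *Inventiones Mathematicae*, 110:371–388, 1992.

Borsuk, K. Drei Sätze über die $n$-dimensionale euklidische Sphäre. *Fundamenta Mathematicae*, 20:177–190, 1933.

Brezis, H. On a characterization of flow-invariant sets. *Communications on Pure and Applied Mathematics*, 23:261–263, 1970.

Caponigro, M. Orientation preserving diffeomorphisms and flows of control-affine systems. *IFAC Proceedings Volumes*, 44(1):8016–8021, 2011.

Chu, B. and Weinkove, B. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

Cuchiero, C., Larsson, M., and Teichmann, J. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM Journal on Mathematics of Data Science*, 2(3):901–919, 2020.

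Duan, Y. and Cai, Y. A minimal control family of dynamical systems for universal approximation. arXiv:2312.12903, 2023.

Hanin, B. and Sellke, M. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

Hurwitz, A. Über die Komposition der quadratischen Formen. *Mathematische Annalen*, 88:1–25, 1923.

Hwang, G. Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873, 2023.

Hwang, G. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. In *Advances in Neural Information Processing Systems*, 2025.

Johnson, J. Deep, skinny neural networks are not universal approximators. arXiv:1810.00393, 2018.

Kidger, P. and Lyons, T. Universal approximation with deep narrow networks. In *Conference on Learning Theory*, pp. 2306–2327, 2020.

Kim, N., Min, C., and Park, S. Minimum width for universal approximation using ReLU networks on compact domain. In *International Conference on Learning Representations*, 2024.

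Levy, S. *Making Waves: A Guide to the Ideas behind Outside In*. With an article by W. Thurston. A K Peters, 1995.

Li, Q., Lin, T., and Shen, Z. Deep learning via dynamical systems: An approximation perspective. *Journal of the European Mathematical Society*, 25:1671–1709, 2023.

Li, X. Simultaneous approximations of multivariate functions and their derivatives by neural networks with one hidden layer. *Neurocomputing*, 12(4):327–343, 1996.

Miller, J. G. Self-intersections of some immersed manifolds. *Transactions of the American Mathematical Society*, 136:329–338, 1969.

Nagumo, M. Über die Lage der Integralkurven gewöhnlicher Differentialgleichungen. *Proceedings of the Physico-Mathematical Society of Japan*, 24:551–559, 1942.

Palais, R. S. Extending diffeomorphisms. *Proceedings of the American Mathematical Society*, 11(2):274–277, 1960.

Phillips, A. Submersions of open manifolds. *Topology*, 6(2):171–206, 1967.

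Radon, J. Lineare Scharen orthogonaler Matrizen. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 1:1–14, 1922.

Theillière, M. Convex integration theory without integration. arXiv:1909.04908, 2019.

## A Practical Lemmas

**Lemma A.1.** *Let $F_k\to F$ and $G_k\to G$ be convergent sequences of locally Lipschitz maps, and suppose that $F$ is $C^1$. Then $F_k\circ G_k\to F\circ G$.*

*Proof.* On a fixed cube, the $G_k$ have bounded values and bounded Lipschitz constants. Hence $(F_k-F)\circ G_k\to0$. Moreover, $F\circ G_k\to F\circ G$ uniformly, and $DF(G_k)DG_k\to DF(G)DG$ in $L^\infty$ because $DF$ is uniformly continuous on bounded sets. ∎

The next lemma is needed only in cases (A2) and (A3). The construction is that of Hwang (2025, Lemmas C.2 and C.3), with a product estimate in place of the induction used there.

**Lemma A.2.** *In case (A2), every $\theta\in C^1(\mathbb R)$ with $\theta'>0$ belongs to $\overline{\Delta^\Sigma_{1,1,1}}$.*

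*Proof.* Fix a compact interval $J$. Let $\pi$ be the piecewise linear interpolant of $\theta$ on a uniform mesh with interior knots $z_1<\dots<z_k$. Let $\beta_i$ be the ratio of its left slope to its right slope at $z_i$. As the mesh is refined, $\|\pi-\theta\|_J\to0$ and $\max_i|\beta_i-1|\to0$.

On $J$ we can write

$$\pi=W_k\circ\mathrm{LR}_{\beta_k}\circ\cdots\circ W_1\circ\mathrm{LR}_{\beta_1}\circ W_0.$$

Indeed, choose translations $W_0,\dots,W_{k-1}$ so that the argument of $\mathrm{LR}_{\beta_i}$ vanishes exactly at $z_i$. This produces the correct slope ratios, and an affine $W_k$ then matches $\pi$. This settles the case $\Sigma=\mathrm{LR}$.

For a Leaky-ReLU-like set, replace each $\mathrm{LR}_{\beta_i}(z)$ by $\sigma_{\beta_i}(Mz)/M$, and call the result $\pi_M$. By (2), the replacements converge locally uniformly as $M\to\infty$, and their derivatives converge uniformly outside any neighborhood of $0$. In particular, $\pi_M$ and all its intermediate values converge uniformly on $J$ to those of $\pi$.

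By the chain rule, $\pi_M'/\pi'$ is a product of $k$ ratios, one for each layer. Choose disjoint neighborhoods $U_i$ of the knots. The $i$-th ratio tends to $1$ uniformly outside $U_i$. By the last condition in (2), every ratio stays within some $\gamma$ of $1$, where $\gamma$ is independent of $M$ and tends to $0$ with the mesh. Each point lies in at most one $U_i$, so

$$\limsup_{M\to\infty}\|\pi_M'/\pi'-1\|_{L^\infty(J)}\le\gamma.$$

Choose first a fine mesh and then a large $M$. ∎

## B Proof of Theorem 4.1

Fix $d\ge2$ and an admissible $\Sigma$. Let $\mathcal A$ be the set of $C^1$ maps in $\overline{\Delta^\Sigma_{d,d,d+\alpha(\Sigma)}}$. It contains the affine maps and is closed under limits. By Lemma A.1 it is also closed under composition.

### B.1 Tangent Vector Fields

Call $X\in C^1(\mathbb R^d;\mathbb R^d)$ *tangent* if, for every ball $B$, there are maps $F_t\in\mathcal A$ with

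$$\|F_t-\mathrm{id}-tX\|_B=o(t)\qquad\text{as }t\to0\text{ from either side}.$$

**Lemma B.1.** *Every $C^1$ vector field is tangent.*

*Proof.* **Step 1: closure properties.** Affine fields are tangent, and so are scalar multiples and limits of tangent fields. Let $F_t$ and $G_t$ correspond to tangent fields $X$ and $Y$ on a sufficiently large ball. Since $X\circ G_t\to X$, we have $F_t\circ G_t=\mathrm{id}+t(X+Y)+o(t)$ on $B$. Thus the tangent fields form a closed vector space.

Suppose that $H$ is a smooth diffeomorphism with $H,H^{-1}\in\mathcal A$. Taylor's formula for $H^{-1}$ gives

$$H^{-1}\circ F_t\circ H=\mathrm{id}+tH^*X+o(t),\qquad H^*X:=(DH)^{-1}(X\circ H),$$

so $H^*X$ is tangent.

Linear maps $H$ turn $x_1^ke_1$ into any field $(w\cdot x)^kv$ with $w\cdot v=1$. For fixed $w\neq0$ these vectors $v$ span $\mathbb R^d$, and the powers $(w\cdot x)^k$ span the homogeneous polynomials of degree $k$. Hence, *if $x_1^ke_1$ is tangent, then so is every homogeneous polynomial field of degree $k$.*

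**Step 2: degree two.** Let $\tau$ be $C^1$ near $z_0$, with $\tau'(z_0)\ne0$, and put

$$\tau^h(z)=\frac{\tau(z_0+hz)-\tau(z_0)}{h\,\tau'(z_0)}.$$

This function vanishes at $0$ and has derivative $\tau'(z_0+hz)/\tau'(z_0)$. So $\tau^h\to\mathrm{id}$ as $h\to0$. If $\tau''(z_0)$ exists, then in the $C^1$ norm on each bounded interval,

$$\tau^h(z)=z+\frac{\tau''(z_0)}{2\tau'(z_0)}\,hz^2+o(h).\tag{7}$$

Applied to a member of $\Sigma$, the limit $\tau^h\to\mathrm{id}$ shows that one neuron per layer can carry a coordinate through any given number of layers, with arbitrarily small error. Consequently $(\tau(x_1),x_2,\dots,x_d)\in\mathcal A$ for the following $\tau$.

- In case (A1), take $\tau=\sigma$.
- In case (A2), take $\tau=\exp$ and use Lemma A.2.
- In case (A3), take $\tau=\exp$, use Lemma A.2 for $\mathrm{LR}$, and compute each $\mathrm{LR}_\beta$ with two ReLU neurons.

In each case $\tau'(z_0)\tau''(z_0)\ne0$ for some $z_0$. Composing with affine maps gives $(\tau^h(x_1),x_2,\dots,x_d)\in\mathcal A$. By (7), $x_1^2e_1$ is tangent, and therefore so is every homogeneous quadratic field.

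**Step 3: higher degrees.** The mutually inverse shears $Q_\pm(x)=x\pm x_1^2e_2$ belong to $\mathcal A$. To see this, use Step 2 to choose $F_t=\mathrm{id}\pm tx_1^2e_2+o(t)$ in $\mathcal A$, on a ball centered at $0$. If $T_t$ multiplies the second coordinate by $t\in(0,1)$, then $T_t^{-1}\circ F_t\circ T_t=Q_\pm+o(1)$ on that ball.

Suppose that all homogeneous fields of some degree $k\ge2$ are tangent. One of them is $X=x_1^{k-2}x_2(x_1e_1+x_2e_2)$, and

$$Q_\pm^*X=x_1^{k-2}(x_2\pm x_1^2)\bigl(x_1e_1+(x_2\mp x_1^2)e_2\bigr)=X\pm x_1^{k+1}e_1-x_1^{k+2}e_2.\tag{8}$$

Subtracting the two fields shows that $x_1^{k+1}e_1$ is tangent. By Step 1 and induction, all polynomial fields are tangent. They are dense among $C^1$ fields by the Weierstrass theorem. ∎

### B.2 Main Proof of Theorem 4.1

Let $g:K\to\mathbb R^d$ be a smooth embedding. After affine changes of variables, $K=[-1,1]^n$ and $g(0)=0$. For $0\le t\le1$ put

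$$g_t(x)=\int_0^1Dg(\lambda tx)\,x\,d\lambda.$$

Then $g_0=Dg(0)$ is linear, and $g_t(x)=g(tx)/t$ for $t>0$. Every $g_t$ is an embedding, so $(x,t)\mapsto(g_t(x),t)$ is a smooth embedding of $K\times[0,1]$. Using slice charts and a partition of unity, extend $\partial_tg_t$ from its image to a smooth, compactly supported map $(y,t)\mapsto X_t(y)$. Thus $\partial_tg_t=X_t\circ g_t$ on $K$.

Define

$$\mathcal R=\{F\circ q_{n,d}|_K:F\in\mathcal A\},\qquad \mu(t)=\inf_{h\in\mathcal R}\|g_t-h\|_K.$$

The function $\mu$ is continuous, and $\mu(0)=0$. Since $0\in\mathcal R$, the infimum may be restricted to maps with $\|h\|_K\le M:=2\max_t\|g_t\|_K$. The first two derivatives of $X_t$ are uniformly bounded. By the chain rule there is therefore a constant $C$, independent of $t$ and $h$, such that

$$\|X_t\circ g_t-X_t\circ h\|_K\le C\|g_t-h\|_K.$$

Fix $t<1$. By Lemma B.1, choose $F_\eta\in\mathcal A$ with $F_\eta=\mathrm{id}+\eta X_t+o(\eta)$ on the ball $|y|\le M$. For $h$ as above we have $F_\eta\circ h\in\mathcal R$, and as $\eta\downarrow0$,

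$$g_{t+\eta}-F_\eta\circ h=(g_t-h)+\eta\,(X_t\circ g_t-X_t\circ h)+o(\eta)$$

in $\|\cdot\|_K$, uniformly in $h$. Taking norms and then the infimum over $h$ gives

$$\mu(t+\eta)\le(1+C\eta)\,\mu(t)+o(\eta).\tag{9}$$

The continuous function $e^{-Ct}\mu(t)$ thus has non-positive upper right derivative on $[0,1)$, so it is non-increasing. Hence $\mu(1)=0$. This means that $g$ is a limit of elements of $\mathcal R$, and each of those is a limit of elements of $\Delta^\Sigma_{n,d,d+\alpha(\Sigma)}$. ∎

**Remark B.2.** Theorems 4.1 and 4.3 hold with $\alpha=1$ whenever $\Sigma$ contains a non-affine $C^1$ function $\sigma$. The spare neuron gives $\mathrm{id}+t\sigma(x_1)e_1\in\mathcal A$, so $\sigma(x_1)e_1$ is tangent. Let $\tau$ be a non-affine mollification of $\sigma$, and choose $z_0$ with $\tau''(z_0)\neq0$. Since $\tau$ is a limit of linear combinations of translates of $\sigma$, Step 1 shows that $\tau(x_1)e_1$ is tangent, and then that

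$$\lim_{h\to0}h^{-2}\bigl(\tau(z_0+hx_1)-\tau(z_0)-h\tau'(z_0)x_1\bigr)e_1=\tfrac12\tau''(z_0)\,x_1^2e_1$$

is tangent. This is the conclusion of Step 2, and the rest of the proof is unchanged.

## C Proof of Proposition 4.4

If $d<n$, every element of $\Delta^\Sigma_{n,m,d}$ is affine on some line through the origin. Such maps cannot approximate $|x|^2e_1$ uniformly on the unit ball. If $n\le d<m$, every element has its image in an affine hyperplane. Such maps cannot approximate $(x_1,x_1^2,\dots,x_1^m)$, whose image contains $m+1$ affinely independent points. Thus universality in either norm requires $d\ge\max(n,m)$.

For such $d$, pad a given network with zero weights to write it as

$$f=p_{d,m}\circ W_N\circ\sigma_N\circ\cdots\circ\sigma_1\circ W_0\circ q_{n,d},$$

where all $W_i$ and $\sigma_i$ map $\mathbb R^d$ to itself. Add $t\cdot\mathrm{id}$ to each $W_i$ and each $\sigma_i$, and write the resulting map as $p_{d,m}\circ G_t$. For small $t>0$, the affine layers are invertible and the activation functions are strictly increasing. So $G_t$ is continuous and injective, and $p_{d,m}\circ G_t\to f$ uniformly on cubes as $t\downarrow0$. This proves part 1.

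If the members of $\Sigma$ are $C^1$, the perturbed activation functions have derivative at least $t$, so $G_t$ is a $C^1$ embedding of each cube. By Lemma A.1, the convergence then holds in the $C^1$ norm. Since $C^1$ embeddings are limits of smooth embeddings, density of $\Delta^\Sigma_{n,m,d}$ implies $d\ge\Omega(n,m)$. This proves part 2. ∎
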